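# MGH: Multi-level Hashing with the Optimal Asymptotic Rate against Trained Quantizers for Point-to-Hyperplane Distances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Point-to-hyperplane distances are often estimated from short codes of the data points. Hash codes need no training and come with probability guarantees, whereas trained quantizers exploit the structure of the data. In this paper, we determine how many bits per dimension a data-independent hash needs to match trained quantizers when only the decoder sees the codebook. We consider fixed-length codes for points in the unit ball, let the dimension tend to infinity, and do not restrict computation. A requirement prescribes an error for all codebooks with a given size and quantization error. For every countable set of requirements, we express the optimal rate as an explicit optimization over one concave function of one variable. A multi-level hash approaches this rate, and no data-independent hash beats it. If a bound on the quantization error is known in advance, half an additional bit per dimension suffices to match it. If the squared error is only known to lie in $[\Delta,1)$, the optimal rate is $\beta\log_4(1/\Delta)+O(1)$, where $\beta\in(0,1)$ is determined by the rate of the codebook.

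## 1 INTRODUCTION

In *Point-to-hyperplane Nearest Neighbor Search* (P2HNNS), a query is a hyperplane $H$ with unit normal $q$ and offset $b$, and we look for the data points that minimize

$$s_H(x)=|\langle x,q\rangle-b|. \tag{1}$$

Hashing gives probability guarantees for this problem [10, 11], but hash functions drawn without looking at the data cannot adapt to them. Lu, Ishikawa and Xiao [15] therefore asked whether a provable hashing scheme can compete with trained quantization. Their scheme MQH quantizes each point in several levels, hashes the residuals, and selects a terminal level for each point at query time.

MQH needs the trained codebooks in order to compute its hash values. This leaves the question open for hashing itself. How well can a code that was written before any training compete with every quantizer that might be trained afterwards? In this paper, we give the exact answer in terms of the asymptotic code length.

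We first describe the problem (see Sec. 2.1 for the formal version). A point $x$ in the unit ball of $\mathbb R^d$ is hashed to $Rd$ bits. A decoder receives these bits and a codebook $C$, and returns an estimate $\hat x$. A *requirement* $(a,D,E,\theta)$ applies whenever $C$ has at most $2^{ad}$ codewords and quantizes $x$ with squared error at most $D$.

- For $\theta=1$, it asks for $\|\hat x-x\|^2\le E+o(1)$ with high probability. The mean squared error of the signed distance, over uniformly random normals, is then at most $(E+o(1))/d$.
- For $\theta=0$, it asks that this error have a Gaussian tail bound with variance $E/d$ for *every* fixed hyperplane. This is the kind of guarantee that hashing is used for.

The answer involves a *profile*, by which we mean a continuous, concave, nondecreasing function $g:[0,1]\to[1,\infty)$. Let $g'$ denote its left derivative, and put

$$t_g(s)=\frac{g'(s)}{g(s)-s\,g'(s)}.$$

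We say that $g$ *meets* the requirement $(a,D,E,\theta)$ if, for all $s\in(0,1]$,

$$g(s)<4^a g(D)\quad\Longrightarrow\quad t_g(s)+\frac{\theta}{s}\ge\frac1E. \tag{2}$$

Roughly speaking, $d\log_4 g(s)$ bits of the code remain unknown to someone who knows $x$ up to Gaussian noise of squared norm $s$. A codebook can lead from scale $s$ to scale $D$ only if the code has $ad$ bits between these scales. Otherwise the hash must supply the accuracy by itself, and the slope of $g$ tells how much it can supply.

Our main result (Th. 1) is that, as $d\to\infty$, the optimal rate for any countable set of requirements is the infimum of $\log_4 g(1)$ over the profiles that meet all of them. Our contributions are as follows.

(1) In Sec. 3 and Sec. 4, we turn any profile into a scheme called MGH (**H**ashing on **M**ulti-level **G**aussian Samples). Its decoder finds a terminal level for each point without being told the quantization error.

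(2) In Sec. 5, we extract a profile from an arbitrary data-independent hash. Hence multi-level hashing is as good as any other design, for all codebook rates and quantization errors at once.

(3) In Sec. 6, we evaluate the formula. For known $D$ and $\theta=0$, hashing the point needs no higher rate than storing a codeword index together with an optimal hash of the residual. For unknown $D$, we determine the exact number of bits that each additional scale costs.

These results concern code length only. Our decoder searches exponentially many candidates, and we make no claim about running time.

**Table 1: Some notations**

| Notation | Explanation |
|---|---|
| $\mathbb B$ | The unit ball of $\mathbb R^d$ |
| $R,\ a$ | Bits per dimension of the hash and of the codebook |
| $\kappa$ | $4^a$ |
| $D,\ E$ | Squared errors of the quantizer and of the decoder |
| $\gamma(c,v)$ | The law $N(c,\frac vd I)$, or its density |
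| $W$ | A standard Brownian motion in $\mathbb R^d$ |
| $L,\ t_j$ | The number of levels, and the precision of level $j$ |

## 2 RELATED WORK

### 2.1 Data-Independent Hash Families

A *hash family of rate $R$* consists, for every large $d$, of a map $h_\omega$ from $\mathbb B$ to a set with at most $2^{Rd}$ elements. The random seed $\omega$ is independent of the point, the codebook and the query. A *decoder* receives $\omega$, $h_\omega(x)$ and a finite nonempty set $C\subset\mathbb R^d$, and returns $\hat x\in\mathbb R^d$. All maps are measurable and otherwise unrestricted.

Let $a>0$, $0<D<1$, $E>0$ and $\theta\in\{0,1\}$. A pair $(C,x)$ is *admissible* if $|C|\le2^{ad}$, $x\in\mathbb B$ and $\min_{c\in C}\|x-c\|^2\le D$. This covers product, additive and residual quantizers, with $C$ the set of all their reconstructions. The family *meets* $(a,D,E,\theta)$ if some decoder satisfies the corresponding condition below:

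$$\theta=1:\qquad \lim_{d\to\infty}\ \sup_{C,x}\ \Pr\big[\|\hat x-x\|^2>E+\epsilon\big]=0\quad\text{for all }\epsilon>0,$$

$$\theta=0:\qquad \limsup_{d\to\infty}\ \sup_{C,x,q}\ \Pr\big[|\langle \hat x-x,q\rangle|>z\sqrt{E/d}\,\big]\le2e^{-z^2/2}\quad\text{for all }z>0.$$

The suprema range over admissible pairs and unit vectors. Note that $|s_H(\hat x)-s_H(x)|\le|\langle\hat x-x,q\rangle|$. For a set $S$ of requirements, $R^*(S)$ denotes the infimum of the rates of the families that meet every requirement in $S$.

### 2.2 Existing Solutions

Data-independent codes for inner products [1, 6, 23] are designed for worst-case points, and their guarantees do not improve when the data admit a good codebook. Harbuzova, Ordentlich and Polyanskiy [8] study a different kind of universality, in which one codebook serves all quadratic error metrics. Jalal et al. [12] show that $O(\log|C|)$ Gaussian measurements recover a point up to a constant multiple of the quantization error. Their measurements are real numbers, and the constants are not sharp.

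Coding with information known only to the decoder goes back to Wyner and Ziv [20], and to Heegard and Berger [9] for several decoders. Zamir [22] bounded the loss relative to an informed encoder by half a bit per sample, for a known source law and expected squared error. Our Corollary 1 gives an exact counterpart in a different model, with one vector, an arbitrary codebook and vanishing failure probability. Side information of unknown law or quality is treated in [16, 19], where the decoder holds one approximation of the source. To our knowledge, the optimal rate was not known when the decoder holds exponentially many candidates.

We use the following ideas from earlier work.

- Levels chosen separately for each point come from MQH [15].
- Our sampling is the Poisson representation of Li and El Gamal [14]. Lemma 3 is a form of the matching lemma of Li and Anantharam [13], and one level of MGH is essentially their one-shot Wyner–Ziv code.
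- The path score follows Fano's sequential decoding [5].
- Identity (3) is Duncan's [4], in the pathwise form of [18]. The averaging in Lemma 2 adapts progressive mixtures [21].
- The lower bound uses planted instances as in [17], a known gradient estimate [2], and the theorems of Costa [3] and of Guo, Shamai and Verdú [7].

## 3 GAUSSIAN SAMPLES OF A DATA POINT

In this section, we relate the number of bits needed to identify a noisy sample of $x$ to the accuracy with which $x$ can then be estimated. We write $O_P$ and $o_P$ for bounds in probability as $d\to\infty$. They are uniform in $x$ and $C$, while the scalar parameters are fixed.

Fix $x\in\mathbb B$ and let $Y_t=tx+W_t/\sqrt d$, so that $Y_t/t\sim\gamma(x,1/t)$. Let $\pi$ be a finite mixture of Gaussians. It is only a device of the decoder, and $x$ is not drawn from it. Define

$$Z_t(c)=e^{d\langle c,Y_t\rangle-dt\|c\|^2/2},\qquad m_t=\frac{\int c\,Z_t(c)\,\pi(\mathrm dc)}{\int Z_t(c)\,\pi(\mathrm dc)},\qquad \iota_t=\frac2d\ln\frac{Z_t(x)}{\int Z_t(c)\,\pi(\mathrm dc)}.$$

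Thus $m_t$ is the posterior mean under $\pi$. The quantity $e^{d\iota_t/2}$ is the likelihood ratio of $x$ against $\pi$, both for $Y_t$ and for any list of increments of $Y$ that partition $[0,t]$.

**Lemma 1.** *Fix $t,v>0$. Suppose that $\pi\ge p\,\gamma(c,v)$ as measures and $\|x-c\|=O(1)$. Then*

$$\iota_t\le\frac2d\ln\frac1p+\ln(1+tv)+t\,(\|x-c\|^2-v)_++O_P(d^{-1/2}).$$

*Proof.* Under $\pi$, the density of $y=Y_t/t$ is at least $p\,\gamma(c,v+1/t)$. Hence

$$\iota_t\le\frac2d\ln\frac1p+\ln(1+tv)-t\|y-x\|^2+\frac{\|y-c\|^2}{v+1/t}.$$

Up to $O_P(d^{-1/2})$, we have $\|y-x\|^2=1/t$ and $\|y-c\|^2=\|x-c\|^2+1/t$. □

The next lemma goes in the opposite direction. If $\iota_t$ is as small as it would be for a Gaussian prior of variance $s$, then we can estimate $x$ as well as under that prior.

**Lemma 2.** *Fix $t,s,p_0>0$ and suppose that $\pi\ge p_0\gamma(0,1)$. There is an estimate $\hat x(t,s)$, computed from $\pi$ and $(Y_u)_{u\le t}$, such that*

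$$\|\hat x(t,s)-x\|^2\le\frac{s}{1+ts}+\frac{\iota_t-\ln(1+ts)}{t(1+ts)}+o_P(1).$$

*Proof.* By Itô's formula,

$$\ln\int Z_t\,\mathrm d\pi=d\int_0^t\langle m_u,\mathrm dY_u\rangle-\frac d2\int_0^t\|m_u\|^2\,\mathrm du.$$

Therefore

$$\iota_t=A+\frac{2M}{\sqrt d},\qquad A=\int_0^t\|x-m_u\|^2\,\mathrm du,\qquad M=\int_0^t\langle x-m_u,\mathrm dW_u\rangle. \tag{3}$$

We have $\mathbb E\,e^{-\lambda M-\lambda^2A/2}\le1$. Taking $\lambda=\sqrt d/2$ shows that $2M/\sqrt d\ge-A/2-1$ with probability at least $1-e^{-d/4}$. On this event $A\le2\iota_t+2$, so $A=O_P(1)$ by Lemma 1. A stochastic integral whose quadratic variation is $O_P(1)$ is itself $O_P(1)$. Thus $A=\iota_t+o_P(1)$.

Put $v=s/(1+ts)$ and $w_u=1-(t-u)v$. Then $w_u\ge w_0=1/(1+ts)$, and

$$\int_0^t\frac{\mathrm du}{w_u^{2}}=t(1+ts),\qquad\int_0^t\frac{v\,\mathrm du}{w_u}=\ln(1+ts).$$

Let $x_u=w_um_u+v(Y_t-Y_u)$, and let $\hat x(t,s)$ be the average of $x_u$ over $[0,t]$ with weights proportional to $w_u^{-2}$. We have

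$$x_u-x=w_u(m_u-x)+v(W_t-W_u)/\sqrt d,$$

and $v^2(t-u)-v=-vw_u$. By convexity,

$$\begin{aligned}t(1+ts)\big(\|\hat x(t,s)-x\|^2-v\big)\le{}& A-\ln(1+ts)+\frac{2v}{\sqrt d}\int_0^t\frac{\langle m_u-x,W_t-W_u\rangle}{w_u}\,\mathrm du\\&+\int_0^t\frac{v^2}{w_u^2}\Big(\frac{\|W_t-W_u\|^2}{d}-(t-u)\Big)\mathrm du.\end{aligned}$$

The last integral tends to zero in $L^1$. Integration by parts turns the other one into $\int_0^t\langle V_u,\mathrm dW_u\rangle$, where $V_u=\int_0^u(m_r-x)w_r^{-1}\,\mathrm dr$. Since $\|V_u\|^2\le tA/w_0^2$, this integral is $O_P(1)$, and its coefficient tends to zero. □

Finally, we draw the samples from a list shared by the encoder and the decoder. Let $\Pi=\{(U_i,T_i)\}$ be a Poisson process of unit intensity on $\mathbb R^d\times[0,\infty)$. For a positive density $f$, the *$f$-order* lists its points by increasing key $T_i/f(U_i)$.

**Lemma 3.** *Let $U$ be the first point in the $f$-order, and let $\rho$ be its rank in the $\tilde f$-order. Then $U\sim f$, and*

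$$\ln\rho=\ln\frac{f(U)}{\tilde f(U)}+O_P(1)$$

*uniformly in $f$, $\tilde f$ and $d$.*

*Proof.* By the mapping theorem, the pairs $(U_i,T_i/f(U_i))$ form a Poisson process of intensity $f(u)\,\mathrm du\,\mathrm dt$. So $U\sim f$, and its key $T$ is a standard exponential variable.

In the same way, the $\tilde f$-keys $V_1<V_2<\cdots$ form a Poisson process of rate one. By the law of large numbers, $\sup_k|\ln(V_k/k)|$ is finite, and its law is universal. It remains to note that $V_\rho=Tf(U)/\tilde f(U)$. □

## 4 HASHING ON MULTI-LEVEL GAUSSIAN SAMPLES

We begin with some facts about a profile $g$. Its left tangent at $s$ is

$$u\mapsto\big(g(s)-sg'(s)\big)\big(1+t_g(s)\,u\big).$$

This line lies above $g$, so its intercept is at least $1$. By concavity, $t_g$ is nonincreasing and left-continuous. For a requirement, let

$$s^*=\sup\{s\in[0,1]:g(s)<\kappa g(D)\}\in(D,1].$$

Then $g(s^*)=\kappa g(D)$ unless $s^*=1$, and (2) is equivalent to

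$$t_g(s^*)+\theta/s^*\ge1/E. \tag{4}$$

Define $\alpha(t)=\max_{0\le u\le1}g(u)/(1+tu)$. This function is nonincreasing and at least $1$, and $\alpha(0)=g(1)$. The tangent property gives

$$\alpha(t)(1+ts)\ge g(s),\quad\text{with equality for }t=t_g(s). \tag{5}$$

In this section, $S$ is finite and $g$ is a profile that meets it. We may assume that $g'>0$, because $g(s)+\epsilon s$ also meets $S$. Indeed, this change increases $t_g$. It does not decrease $g(s)/g(D)$ for $s>D$, since that ratio is at most $s/D$.

**Levels.** Let $\Sigma$ consist of $1$ and the numbers $s^*$ of all requirements. Let $t_1<\dots<t_L$ be the distinct values that $t_g$ takes on $\Sigma$ and on the numbers $D$, and let $t_0=0$. Fix $\eta>0$ and put

$$\tau_j=t_j-t_{j-1},\qquad r_j=\ln\frac{\alpha(t_{j-1})}{\alpha(t_j)},\qquad n_j=\Big\lceil\frac{d(r_j+\eta)}{\ln4}\Big\rceil.$$

The total code length is

$$\sum_jn_j\le d\Big(\log_4g(1)+\frac{L\eta}{\ln4}\Big)+L. \tag{6}$$

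The seed contains independent Poisson processes $\Pi_1,\dots,\Pi_L$. A *path* of length $j$ consists of one point from each of $\Pi_1,\dots,\Pi_j$. The seed also gives every path of length $j$ an independent uniform label in $\{0,1\}^{n_j}$.

> **Algorithm 1: The Indexing of MGH**
>
> **Input:** a point $x\in\mathbb B$.
>
> 1. For each $j$, let $U_j$ be the first point of $\Pi_j$ in the $\gamma(\tau_jx,\tau_j)$-order.
> 2. Store the labels of $(U_1),(U_1,U_2),\dots,(U_1,\dots,U_L)$.

We call $(U_1,\dots,U_L)$ the *true path*. By Lemma 3, we may identify $U_j$ with $Y_{t_j}-Y_{t_{j-1}}$. A decoder that knows $U_1,\dots,U_j$ obtains $(Y_u)_{u\le t_j}$ by inserting independent Brownian bridges, whose law does not depend on $x$. We include these bridges in the seed.

Given $C$, the decoder uses

$$\pi=\frac1{|S|+1}\Big(\gamma(0,1)+\sum_{(a,D,E,\theta)\in S}\ \frac1{|C|}\sum_{c\in C}\gamma(c,D)\Big).$$

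Let $f_i(\cdot\mid u_1,\dots,u_{i-1})$ be the conditional density of the $i$-th increment for a point drawn from $\pi$. For a path $(u_1,\dots,u_j)$, let $\rho_i$ be the rank of $u_i$ in the order of this density. The *score* of the path is

$$\sum_{i\le j}\Big(r_i-\frac2d\ln\rho_i\Big).$$

A path is *consistent* if all its prefixes carry the stored labels. The empty path is consistent and has score zero. Only finitely many paths have a nonnegative score.

> **Algorithm 2: The Decoding of MGH**
>
> **Input:** the stored labels, a codebook $C$, and $\theta$.
>
> 1. Find a consistent path $(u_1,\dots,u_j)$ with the largest score. Put $I=\frac2d\sum_{i\le j}\ln\rho_i$.
> 2. If $j=0$, set $s=1$ and $\hat x=0$. Otherwise let $s$ be the least element of $\Sigma$ with $I\le\ln(1+t_js)+d^{-1/4}$, or $1$ if there is none. Compute $\hat x=\hat x(t_j,s)$ from the path as in Lemma 2.
> 3. While $t_j<t_g(s)$:
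>    - Put $v=s/(1+t_js)$ and $\tau=\tau_{j+1}$.
>    - Let $u_{j+1}$ be the first point of $\Pi_{j+1}$, in the $\gamma(\tau\hat x,\tau+\tau^2v)$-order, that keeps the path consistent.
>    - Set $\hat x\leftarrow(\hat x+vu_{j+1})/(1+\tau v)$ and $j\leftarrow j+1$.
> 4. Return $\hat x$ if $\theta=1$, and $(u_1+\dots+u_j)/t_j$ if $\theta=0$.

**Lemma 4.** *With probability $1-o(1)$, Step 1 returns a prefix of the true path. If $(C,x)$ is admissible for a requirement in $S$, then Step 2 selects $s\le s^*$ with probability $1-o(1)$.*

*Proof.* Suppose that a maximizer of length $j$ first leaves the true path in level $i$. The true prefix of length $i-1$ is consistent, so the remaining terms of the score have a nonnegative sum. That is,

$$\rho_i\cdots\rho_j\le N:=e^{d(r_i+\dots+r_j)/2}.$$

At most $N(1+\ln N)^L$ rank sequences satisfy this bound. Given the Poisson processes, each such false path is consistent with probability $2^{-(n_i+\dots+n_j)}\le e^{-d\eta/2}/N$. A union bound proves the first claim.

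Now apply Lemma 3 in each level, conditionally on the earlier levels. The true prefix of any length $i$ satisfies $\frac2d\sum_{l\le i}\ln\rho_l=\iota_{t_i}+O_P(1/d)$. Its score is therefore

$$\ln\alpha(0)-\ln\alpha(t_i)-\iota_{t_i}+O_P(1/d).$$

Compare the selected level $j$ with the level $i$ for which $t_i=t_g(D)$. Lemma 1 and (5) give

$$\begin{aligned}\ln\alpha(t_j)+I&\le\ln\big(\kappa\,\alpha(t_i)(1+t_iD)\big)+O_P(d^{-1/2})\\&=\ln\big(\kappa g(D)\big)+O_P(d^{-1/2}).\end{aligned}\tag{7}$$

There is nothing to prove if $s^*=1$. Otherwise $\kappa g(D)=g(s^*)<g(1)=\alpha(0)$, so (7) excludes $j=0$ with probability $1-o(1)$. Moreover, (5) and (7) give $I\le\ln(1+t_js^*)+O_P(d^{-1/2})$. Hence $s^*$ passes the test in Step 2 with probability $1-o(1)$. □

**Lemma 5.** *For every $C$ and $x\in\mathbb B$, the final path is a prefix of the true path with probability $1-o(1)$. The final estimate satisfies*

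$$\|\hat x-x\|^2\le\frac1{t_g(s)+1/s}+o_P(1).$$

*Proof.* Write $v_j=s/(1+t_js)$. After Step 2, we have

$$\|\hat x-x\|^2\le v_j+o_P(1). \tag{8}$$

This is clear for $j=0$. For $j\ge1$, we have $\iota_{t_j}\le\ln(1+t_js)+o_P(1)$, by the test if $s<1$ and by Lemma 1 if $s=1$. Then (8) follows from Lemma 2, applied to the finitely many pairs $(j,s)$.

Next we show that each level in Step 3 has enough bits. Consider

$$\alpha(t)(1+ts)=\max_u\ g(u)\,\frac{1+ts}{1+tu},\qquad 0\le t\le t_g(s).$$

A term with $u<s$ increases with $t$, so by (5) it never exceeds $g(s)$, which is the term with $u=s$. The terms with $u\ge s$ do not increase with $t$. Thus the maximum is nonincreasing on this interval. For $t_{j+1}\le t_g(s)$, it follows that

$$r_{j+1}\ge\ln\frac{1+t_{j+1}s}{1+t_js}=\ln(1+\tau_{j+1}v_j). \tag{9}$$

To avoid conditioning on Step 1, fix $s$ and a starting level, and run the updates of Step 3 along the true path. Restrict to the event that the initial error is at most $v_j+\epsilon_d$, where $\epsilon_d\to0$ slowly enough to cover (8). Both this event and the current $\hat x$ are independent of the processes and labels of the later levels.

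By Lemma 1 with the prior $\gamma(\hat x,v_j)$, Lemma 3 and (9), the rank $\rho$ of $U_{j+1}$ satisfies $\frac2d\ln\rho\le r_{j+1}+o_P(1)$. So an earlier point carries the stored label with probability at most $e^{-d\eta/4}+o(1)$. After the update, the squared error is

$$\frac{\|\hat x-x\|^2+\tau v_j^2+o_P(1)}{(1+\tau v_j)^2}\le\frac{v_j}{1+\tau v_j}+o_P(1)=v_{j+1}+o_P(1).$$

Induction, followed by a union bound over $s$ and the starting level, shows that Step 3 follows the true path and preserves (8). At termination, $t_j\ge t_g(s)$. □

**A toy example.** Let $a=1$ and $\theta=0$. We want $E=D$ both for $D=1/1024$ and for $D=1/64$. The profile

$$g(s)=\min\Big\{1+1024s,\ \tfrac{128}{23}(1+64s),\ \tfrac{1024}{23}\Big\}$$

meets both requirements. Its first piece has $t_g=1024$ and lasts until $g$ reaches $4g(1/1024)=8$. Its second piece has $t_g=64$ and lasts until $g$ reaches $4g(1/64)$.

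The rate is $\log_4(1024/23)\approx2.74$ bits per dimension. By Corollary 1 below, two separate optimal hashes need $3$ bits, and a hash decoded without a codebook needs more than $5$.

## 5 THE PROFILE OF AN ARBITRARY HASH FAMILY

We now fix any family of rate $R$ that meets a set $S$ of requirements. We will find a suitable part of one hash bucket, and obtain a profile from the growth of its entropy under Gaussian noise.

Let $X_v=W_{1-v}/\sqrt d$ for $0\le v\le1$, independently of $\omega$, and let $x=X_0$. Given $X_s$, the point $X_u$ has law $\gamma(X_s,s-u)$ for $u<s$. Given $x$, the point $X_v$ has law $\gamma((1-v)x,v(1-v))$. Put

$$\Gamma=\gamma(0,1),\qquad\Omega=\{1-d^{-1/3}\le\|x\|^2\le1\}.$$

Then $\Gamma(\Omega)\to1/2$.

A *test* consists of a requirement and rational numbers $u,s$ with $0<u<D<s<1$. Its codebook has $K=\lfloor2^{ad}\rfloor$ codewords in random order. One of them is $X_u$, and the others are drawn independently from $\gamma(X_s,s-u)$. We define $E'$ by

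$$\frac1{E'}=\frac1E+\frac{1-\theta}{s}.$$

Throughout this section, we fix $\zeta\in(0,1)$ and finitely many tests. Let $\mathcal V$ be the set of their scales $u$ and $s$. Let $\mathcal N\subset\mathbb B$ be a $\zeta$-net of $\mathbb B$ with $|\mathcal N|\le(3/\zeta)^d$.

**Lemma 6.** *For each test, there is an estimate $w\in\mathcal N$, computed from $\omega$, $h_\omega(x)$, $C$ and $X_s$, such that*

$$\Pr\big[x\in\Omega\ \text{ and }\ \|w-x\|>\sqrt{E'}+2\zeta\big]=o(1).$$

*Proof.* We have $\|x-X_u\|^2=u+o_P(1)$. So on $\Omega$, the pair $(C,x)$ is admissible except with probability $o(1)$. It suffices to find an estimate with squared error at most $E'+o_P(1)$, since we can project it onto $\mathbb B$ and round it to $\mathcal N$. For $\theta=1$, we take $\hat x$.

Let $\theta=0$. We first show that $\|\hat x-x\|^2\le E+o_P(1)$, uniformly over admissible pairs. Otherwise, for infinitely many $d$, some pair has squared error above $E+\epsilon$ with probability at least $p$, for fixed $p,\epsilon>0$. Averaging the tail bound over a uniformly random normal $q$ then gives

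$$p\,\Pr\Big[|N(0,1)|>z\sqrt{E/(E+\epsilon)}\Big]\le2e^{-z^2/2},$$

which is false for large $z$.

Since $X_s-x$ is independent of $\omega$, the tail bound also gives $\langle\hat x-x,X_s-x\rangle=o_P(1)$. Finally, $\|X_s-x\|^2=s+o_P(1)$. Hence $(s\hat x+EX_s)/(s+E)$ has squared error at most $sE/(s+E)+o_P(1)=E'+o_P(1)$. □

We say that the test *fails* if $\|w-x\|>\sqrt{E'}+2\zeta$. For a set $A\subset\Omega$ of positive measure, define

$$\varphi_A^v(y)=\gamma(y,v)(A),\qquad\ell_A^v(y)=-\frac2d\ln\varphi_A^v(y).$$

Given $x\in A$, the density of $X_v$ is

$$\varphi_A^v\cdot\gamma(0,1-v)\,/\,\Gamma(A). \tag{10}$$

**Lemma 7.** *There are a seed $\omega$ and a set $A\subset\Omega$, on which $h_\omega$ is constant, with the following properties.*

1. *$\Gamma(A)\ge2^{-Rd}d^{-O(1)}$.*
2. *Given this seed and $x\in A$, each test fails with probability $o(1)$.*
3. *Given $x\in A$, each $\ell_A^v(X_v)$ with $v\in\mathcal V$ differs from its mean by $o(1)$ in $L^1$.*

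*Proof.* For each seed, $h_\omega$ partitions $\Omega$ into buckets. Discard those of $\Gamma$-measure below $2^{-Rd}/d$, and let $Q$ be a remaining bucket.

For $x'\sim\gamma(y,v)$, Jensen's inequality applied to the Gaussian moment generating function gives

$$\big\|\mathbb E[x'-y\mid x'\in Q]\big\|^2\le v\,\ell_Q^v(y).$$

Since $\nabla\ell_Q^v(y)=-\frac2v\mathbb E[x'-y\mid x'\in Q]$, the function $\sqrt{\ell_Q^v}$ is $v^{-1/2}$-Lipschitz. By the Gaussian Poincaré inequality,

$$\operatorname{Var}\Big(\sqrt{\ell_Q^v(X_v)}\ \Big|\ x\Big)\le1/d. \tag{11}$$

Comparing the densities $\gamma(y,v)$ and $\Gamma$ on $\mathbb B$ gives

$$\ell_Q^v(y)\le\frac{(1+\|y\|)^2}{v}-\frac2d\ln\Gamma(Q).$$

So the numbers $\mathbb E[\sqrt{\ell_Q^v(X_v)}\mid x]$, for $v\in\mathcal V$ and $x\in Q$, are uniformly bounded. Round them to multiples of $d^{-1/2}$. This splits $Q$ into at most $T=d^{O(1)}$ classes. Discard the classes $A$ with $\Gamma(A)<\Gamma(Q)/(dT)$.

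For each seed, we have discarded a measure of at most $2/d$, and all remaining classes satisfy Property 1. By Lemma 6 and averaging, some seed and some remaining class $A\subset Q$ satisfy Property 2.

Condition on $x\in A$. By (11), $\sqrt{\ell_Q^v(X_v)}$ is within $O(d^{-1/2})$ of a bounded constant in $L^2$. Thus $\ell_Q^v(X_v)$ is within $o(1)$ of a constant in $L^1$. By (10), the ratio $\varphi_Q^v(X_v)/\varphi_A^v(X_v)\ge1$ has mean $\Gamma(Q)/\Gamma(A)\le dT$. By Jensen's inequality, the nonnegative difference $\ell_A^v(X_v)-\ell_Q^v(X_v)$ has mean at most $\frac2d\ln(dT)=o(1)$. This proves Property 3. □

From now on, we fix this seed and condition on $x\in A$. Let $G\sim\Gamma$ be independent of $x$. With $\mathsf h$ denoting differential entropy, let

$$P(\sigma)=\frac{d}{2\pi e}\exp\Big(\frac2d\,\mathsf h(x+\sqrt\sigma\,G)\Big).$$

This is the entropy power, normalized so that $\gamma(c,v)$ has entropy power $v$. We use two known theorems, which apply because $x$ has a bounded density with bounded support.

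- The function $P$ is concave (Costa [3]).
- For $\sigma>0$, the least mean squared error in estimating $x$ from $x+\sqrt\sigma G$ is $\sigma-\sigma^2P'(\sigma)/P(\sigma)$ (the I-MMSE identity [7]).

**Lemma 8.** *The function*

$$g(s)=\frac{1-s}{P(0)}\,P\Big(\frac s{1-s}\Big),$$

*extended continuously to $[0,1]$, is a profile with $\log_4g(1)\le R+o(1)$. For $v\in\mathcal V$, we have $\mathbb E\,\ell_A^v(X_v)=\ln g(v)+o(1)$. For $0<s<1$, the least mean squared error in estimating $x$ from $X_s$ is $1/(t_g(s)+1/s)$.*

*Proof.* The perspective of a concave function is concave, so $g$ is concave. Since $\sigma\le P(\sigma)\le1+\sigma$, we have $g(s)\le g(1)=1/P(0)$. Together with concavity, this makes $g$ nondecreasing. Since $P(\sigma)\ge P(0)$, we also have $g(0)\ge1$.

Let $\epsilon=1-\mathbb E\|x\|^2\in[0,d^{-1/3}]$. We can write $X_v=(1-v)(x+\sqrt\sigma G)$ with $\sigma=v/(1-v)$. So $X_v$ has entropy power $(1-v)g(v)P(0)$, and $\mathbb E\|X_v\|^2=(1-v)(1-(1-v)\epsilon)$. Computing its entropy from (10) gives

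$$\ln\big(g(v)P(0)\big)=\mathbb E\,\ell_A^v(X_v)-(1-v)\epsilon+\tfrac2d\ln\Gamma(A).$$

The same computation for $x$ gives $\ln P(0)=-\epsilon+\frac2d\ln\Gamma(A)$. With Lemma 7, this proves the bound on $g(1)$. Subtracting the two identities gives $\ln g(v)=\mathbb E\,\ell_A^v(X_v)+v\epsilon$.

Finally, for $\sigma=s/(1-s)$, the chain rule gives

$$\sigma-\sigma^2\frac{P'(\sigma)}{P(\sigma)}=s-s^2\frac{g'(s)}{g(s)}=\frac1{t_g(s)+1/s}.\qquad\square$$

The next lemma shows that the codebook does not help unless $g$ grows by nearly a factor $\kappa$ between the two scales of the test.

**Lemma 9.** *For all large $d$, every test satisfies*

$$g(s)\ge e^{-2\zeta}\kappa\,g(u)\qquad\text{or}\qquad\frac1{t_g(s)+1/s}\le(\sqrt{E'}+2\zeta)^2+\zeta.$$

*Proof.* Suppose that the first inequality fails. Put

$$\Lambda(c)=\varphi_A^u(c)/\varphi_A^s(X_s),\qquad M=Ke^{-\zeta d/2}.$$

By Lemmas 7 and 8,

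$$\tfrac2d\ln\Lambda(X_u)=\ell_A^s(X_s)-\ell_A^u(X_u)\le\ln\kappa-2\zeta+o_P(1).$$

Hence $\Lambda(X_u)\le M$ with probability $1-o(1)$.

Fix $X_s$. For $y\in\mathcal N$, let $B_y$ be the ball of radius $\sqrt{E'}+2\zeta$ around $y$. Define

$$p=\max_{y\in\mathcal N}\frac{\gamma(X_s,s)(A\cap B_y)}{\varphi_A^s(X_s)},\qquad\psi_y(c)=\mathbf 1[\Lambda(c)\le M]\,\frac{\gamma(c,u)(A\cap B_y)}{\varphi_A^s(X_s)}.$$

Thus $p$ is the best success probability of an estimate in $\mathcal N$ that uses only $X_s$. We have $0\le\psi_y\le M$, and the mean of $\psi_y$ under $\gamma(X_s,s-u)$ is at most $p$.

Before conditioning on $x\in A$, the test can be generated as follows. Draw $c_1,\dots,c_K$ independently from $\gamma(X_s,s-u)$, let $X_u$ be a uniformly chosen one, and draw $x\sim\gamma(X_u,u)$. On $A$ the hash value is fixed, so $w$ is a function of $c_1,\dots,c_K$. Therefore, given $X_s$ and $x\in A$, the probability that the test succeeds and $\Lambda(X_u)\le M$ equals

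$$\mathbb E_{c_1,\dots,c_K}\ \frac1K\sum_i\psi_w(c_i),$$

where the expectation is over the independent draws.

For $\lambda>0$ and fixed $y$, convexity of the exponential gives

$$\mathbb E\exp\Big(\frac\lambda M\sum_i\psi_y(c_i)\Big)\le\exp\Big(\frac{Kp}M(e^\lambda-1)\Big).$$

Summing over $y$ and applying Jensen's inequality, we obtain

$$\mathbb E\max_{y\in\mathcal N}\frac1K\sum_i\psi_y(c_i)\le p\,\frac{e^\lambda-1}{\lambda}+\frac{M\ln|\mathcal N|}{\lambda K}.$$

For $\lambda=1/d$, the right side is $p+o(1)$.

Now average over $X_s$. The test succeeds with probability $1-o(1)$, so $\mathbb E\,p=1-o(1)$. The maximizer in the definition of $p$ is a function of $X_s$, and its squared error never exceeds $4$. Its mean squared error is thus at most $(\sqrt{E'}+2\zeta)^2+o(1)$. Lemma 8 gives the second inequality. □

## 6 DISCUSSION

### 6.1 The Optimal Rate

We can now combine the two directions.

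**Theorem 1.** *In the model of Sec. 2.1, every finite or countable set $S$ of requirements satisfies*

$$R^*(S)=\inf\big\{\log_4g(1):\ g\text{ is a profile that satisfies (2) for every requirement in }S\big\},$$

*with $\inf\emptyset=\infty$. Every larger rate is attained by MGH, whose decoder is not told which values of $a$, $D$ and $E$ apply.*

*Proof.* We first prove the upper bound. Let $S$ be finite, let $g$ meet $S$, and let $(C,x)$ be admissible for one of the requirements. By Lemmas 4 and 5, with probability $1-o(1)$ the decoder recovers a true prefix, with $s\le s^*$ and $t_j\ge t_g(s)\ge t_g(s^*)$.

For $\theta=1$, Lemma 5 and (4) bound the squared error by $E+o_P(1)$.

For $\theta=0$, (4) gives $t_j\ge1/E$, and the error in direction $q$ is $\langle W_{t_j},q\rangle/(t_j\sqrt d)$. By time inversion, $\langle W_t,q\rangle/t$ is a Brownian motion in the variable $1/t$. The maximal inequality gives

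$$\Pr\Big[\sup_{t\ge1/E}\frac{|\langle W_t,q\rangle|}{t}>z\sqrt E\Big]\le2e^{-z^2/2}.$$

This covers whichever level was selected.

By (6), the rate can be made arbitrarily close to $\log_4g(1)$. For countable $S$, fix a rate above $\log_4g(1)$ and apply this construction to the first $N$ requirements. Let $N=N(d)$ tend to infinity so slowly that all the vanishing error terms and failure probabilities are at most $1/N$.

Next we prove the lower bound. Let a family of rate $R$ meet $S$, and enumerate the countably many tests. Apply Sec. 5 to the first $N$ tests, with $\zeta=1/(N+1)$ and $d$ large. This gives a profile $g_N$ with $\log_4g_N(1)\le R+1/N$ that satisfies Lemma 9 for these tests.

By Helly's selection theorem, a subsequence converges pointwise on $(0,1]$. Its limit, extended continuously to $0$, is a profile $g$ with $\log_4g(1)\le R$.

Fix a requirement and a rational $s\in(D,s^*)$. Choose a rational $u<D$ with $g(s)<\kappa g(u)$. For large $N$ in the subsequence, the first alternative of Lemma 9 fails for this test. Thus

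$$\liminf_N\ t_{g_N}(s)\ge\frac1{E'}-\frac1s=\frac1E-\frac\theta s.$$

By concavity, $\limsup_Ng_N'(s)\le g'(s)$, where $g'$ is the left derivative. Hence $t_g(s)+\theta/s\ge1/E$. Letting $s$ increase to $s^*$ gives (4). □

### 6.2 Code Length Analysis

We first consider a quantization error that is bounded in advance.

**Corollary 1.** *Let $S=\{(a,D,E,\theta)\}$ with $E<1$, and put $\mu=E/D$. Let $\xi$ be the larger root of $\mu\xi^2-(\mu+1)\kappa\xi+\kappa=0$. Then*

$$4^{R^*(S)}=\begin{cases}\min\{1+1/E,\ \kappa(1+D/E)\},&\theta=0,\\ \min\{1/E,\ \xi\},&\theta=1.\end{cases}$$

*Proof.* Let $g$ meet $S$, and put $t=t_g(s^*)$ and $y=g(s^*)\le g(1)$. Since tangents have intercept at least $1$, we have $y\ge1+ts^*$ and $g(D)\ge1+t_g(D)D\ge1+tD$.

If $s^*=1$, then (4) gives $y\ge1+1/E-\theta$. Otherwise $y=\kappa g(D)$. For $\theta=0$, this is at least $\kappa(1+D/E)$. For $\theta=1$, (4) gives $s^*\le E(1+ts^*)\le Ey$. By concavity,

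$$\frac y\kappa=g(D)\ge1+\frac{(y-1)D}{s^*}\ge1+\frac{y-1}{\mu y}.$$

So the quadratic is nonnegative at $y>1$. It is negative at $1$, and therefore $y\ge\xi$.

Conversely, the profile $1+(1/E-\theta)s$ gives the first entry of each minimum. For $\theta=0$, the second entry is given by $\min\{1+s/E,\ \kappa(1+D/E)\}$. For $\theta=1$, it is given by $\min\{1+ts,\ \xi\}$ with $t=(\xi-1)/(E\xi)$. In the last case, $\kappa(1+tD)=\xi$, and $g(s)<\xi$ implies $s<E\xi$, so that $t+1/s\ge1/E$. □

The first entry of each minimum is the rate needed without a codebook, as one sees by letting $a$ grow. For $\theta=0$, the second entry corresponds to the rate $a+\log_4(1+D/E)$. This is exactly the cost of a codeword index plus an optimal hash of a residual of squared norm $D$. The encoder achieves it without knowing the codeword or the residual.

For $E=D$, the rate is at most $a+1/2$ when $\theta=0$. When $\theta=1$, it is at most $a+\log_4(1+\sqrt{1-4^{-a}})$. Both values are exact for sufficiently small $D$.

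The situation changes when the quantization error is unknown at indexing time.

**Corollary 2.** *Fix $a,\mu>0$, $\theta\in\{0,1\}$ and $0<\Delta<1$. Let $S$ consist of $(a,D,\mu D,\theta)$ for all rational $D\in[\Delta,1)$. Let $\beta\in(0,1)$ be the unique solution of*

$$4^{a/\beta}=\mu\Big(\theta+\frac{\beta}{1-\beta}\Big). \tag{12}$$

*Then*

$$\beta\log_4\frac1\Delta-a\ \le\ R^*(S)\ \le\ \beta\log_4\frac1\Delta+\log_4\frac1{1-\beta}.$$

*Proof.* The left side of (12) decreases from infinity and the right side increases to infinity, so $\beta$ is well defined. Put $\lambda=4^{a/\beta}$.

For the upper bound, take $g(s)=(s/\Delta)^\beta/(1-\beta)$ on $[\Delta,1]$. Extend it to $[0,\Delta]$ by its tangent at $\Delta$, whose intercept is $1$. If $g(s)<\kappa g(D)$, then $s<\lambda D$. By (12),

$$t_g(s)+\frac\theta s=\frac{\beta}{(1-\beta)\max\{s,\Delta\}}+\frac\theta s\ge\frac1{\mu D}.$$

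For the lower bound, we may assume $\lambda\Delta<1$, since the claim is trivial otherwise. Let $g$ meet $S$, and put $\psi(s)=g(s)/s^\beta$.

Suppose that $s\ge\lambda\Delta$ and $\psi(s)<\psi(s/\lambda)$. This says that $g(s)<\kappa g(s/\lambda)$. Applying (2) with rational $D$ decreasing to $s/\lambda$ gives

$$s\,t_g(s)\ge\frac\lambda\mu-\theta=\frac\beta{1-\beta},$$

which is equivalent to $\psi'(s)\ge0$.

On $[\Delta,\lambda\Delta]$, we have $\psi\ge\psi_0:=(\lambda\Delta)^{-\beta}$. Assume that $\psi\ge\psi_0$ on $[\Delta,\lambda^i\Delta]$. On $[\lambda^i\Delta,\lambda^{i+1}\Delta]\cap(0,1]$, we then have $\psi'\ge0$ wherever $\psi<\psi_0$. Since $\psi$ is absolutely continuous, it cannot fall below $\psi_0$. By induction, $g(1)=\psi(1)\ge\psi_0=4^{-a}\Delta^{-\beta}$. □

Without a codebook, the rate would be $\log_4(1/\Delta)+O(1)$. So as $\Delta\to0$, a codebook at the decoder saves exactly the fraction $1-\beta$ of the bits. For example, $a=1/8$ and $\mu=\theta=1$ give $\beta\approx0.37$.

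### 6.3 Searching and Handling Updates

For finite $S$, MGH supports the same kind of pruning as MQH. Scan the data points, and let $w_*$ be the $k$-th smallest exact distance computed so far, or $\infty$ if there are fewer than $k$. Decode each point with $\theta=0$ to obtain an estimate $y$ in some level $j$. Skip the point if

$$s_H(y)>w_*+z/\sqrt{t_jd}.$$

A true top-$k$ neighbor always has distance at most $w_*$. It is skipped only if its path is decoded wrongly, or if its error in one of the $L$ levels exceeds $z$ standard deviations. By Lemma 5, it is retained with probability at least $1-2Le^{-z^2/2}-o(1)$. This holds for every codebook and query that are independent of the seed.

Since Algorithm 1 uses no codebook, points can be inserted and deleted independently. If the data drift, the codebook can be retrained on raw points and replaced without rewriting any stored code.

## 7 CONCLUSION

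In this paper, we determined the asymptotic rate at which a data-independent hash can compete with codebooks known only to the decoder. For any countable set of requirements, the answer is given by a single concave profile, and multi-level hashing realizes every profile. Whether these rates can be reached in polynomial time for structured codebooks, such as those used in MQH, remains open.
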